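\documentclass[aps,prl,reprint]{revtex4-2}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\rr}{\mathbf{r}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Limits on state preparation for an open qubit beyond the Markov approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study which states of a qubit can be prepared at late times when it is permanently coupled to a continuum of bosonic modes, without using a master equation. The bath starts in a vacuum or thermal state with an integrable correlation function. Both the bath and the control couple through $\sigma_x$, and the control may be arbitrarily strong and long. We prove that at every nonzero coupling exactly two pure states can be approached, the eigenstates of $\sigma_x$. This reverses the prediction of the GKSL model, which excludes these states and allows the ground state. At weak coupling, under a monotonicity condition on the noise spectrum, we find the optimal error for every pure target to leading order, as a variational problem for curves on a sphere. For a zero-temperature Ohmic bath of any fixed strength $\alpha$ with exponential cutoff $\Lambda$, the reachable set of a qubit of frequency $\omega\ll\Lambda$ is a thin needle. Its radius has order $(\omega/\Lambda)^{\alpha/(1-\alpha)}$ for $\alpha<1/2$, and we find its exact asymptotics for $\alpha\ge1/2$.
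\end{abstract}

\maketitle

An environment limits the accuracy with which a quantum state can be prepared. It also removes entropy, so a long protocol may be better than a short one. A limit on state preparation must therefore hold for all controls and all durations. Such limits are described by the reachable set of the system.

For the Gorini--Kossakowski--Sudarshan--Lindblad (GKSL) equation, reachable sets and fidelity bounds have been studied by Lie-theoretic and geometric methods~\cite{Altafini,Dirr,Kobayashi,LP}. Abraamian, Lokutsievskiy and Pechen recently solved the problem for a decaying qubit driven by one unbounded field~\cite{ALP}. They found the exact shape of a forbidden region in the Bloch ball. Its thickness is of order $\gamma/\omega$, where $\gamma$ is the decay rate and $\omega$ is the transition frequency.

Whether an actual bath imposes this limit is a separate question. Strong driving changes the dissipation~\cite{Addis} and can even suppress it~\cite{ViolaLloyd}. Moreover, the derivation of the GKSL equation discards corrections to the state of order $\gamma/\omega$, which is the size of the forbidden region itself.

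Much less is known about controllability without the Markov approximation~\cite{Koch}. Finite environments admit a description of the resources needed for purification~\cite{Ticozzi}, and a qubit coupled to one mode is generically approximately controllable~\cite{Boscain}. For a continuum, there are lower bounds on pure dephasing under pulses of limited rate~\cite{KEV}, fidelity guarantees for counterdiabatic protocols~\cite{Funo}, and numerically computed reachable sets~\cite{Ansel}. Tuorila \textit{et al.} found that entanglement with the bath limits undriven qubit reset~\cite{Tuorila}. Closest to our problem, Ortega-Taberner, O'Neill and Eastham showed numerically that driving removes part of this error, and observed that the gain saturates as the protocol gets longer~\cite{OOE}. To our knowledge, it has not been proved that an error must remain, nor has its optimal size been determined.

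We answer both questions for the spin-boson model~\cite{Leggett,Weiss}. In the interaction picture of the bath, with $\hbar=1$,
\begin{equation}\label{eq:H}
H(t)=\frac\omega2\sigma_z+\frac{u(t)}2\sigma_x+g\,\sigma_x\Phi(t).
\end{equation}
Here $\omega,g>0$, and the control $u$ is any real locally integrable function. The classical and quantized fields act through the same dipole operator. The initial state is a product of an arbitrary qubit state $\rho_0$ and the bath equilibrium state at inverse temperature $0<\beta\le\infty$. The Gaussian field $\Phi$ is specified by
\[
\langle\Phi(t)\Phi(0)\rangle=C(t)=\int_\R J(\nu)e^{-i\nu t}\,d\nu .
\]
We always assume:
\begin{itemize}
\item[(A)] $J\ge0$ is continuous and not identically zero, $J$ and $C$ are integrable, and $J(-\nu)=e^{-\beta\nu}J(\nu)$ for $\nu>0$.
\end{itemize}
For the weak-coupling law we also assume:
\begin{itemize}
\item[(B)] $e^{\nu/\Lambda}J(\nu)$ is nondecreasing on $\R$ for some $\Lambda>0$.
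\end{itemize}
Both conditions hold at zero temperature for $J=\nu^se^{-\nu/\Lambda}$, $\nu>0$, with any $s>0$. They also hold at every temperature for the Ohmic spectrum $J=\nu e^{-|\nu|/\Lambda}/(1-e^{-\beta\nu})$.

Our results concern the states available at late times.
\begin{enumerate}
\item At every coupling, the pure states that can be approached are exactly the eigenstates $|\pm\rangle$ of $\sigma_x$, called the pointer states. The obstruction extends to any number of levels and to control by ancillas, provided the coupling operator moves at bounded speed (Theorem~\ref{thm:pure}).
\item Under (B), we determine the optimal error for every pure target up to $o(g^2)$ as $g\to0$ (Theorem~\ref{thm:weak}).
\item For a zero-temperature Ohmic bath with a large exponential cutoff, we determine the width of the reachable set at every coupling: up to constants for $\alpha<1/2$, and with the exact leading constant for $\alpha\ge1/2$ (Theorem~\ref{thm:ohmic}).
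\item We construct open-loop protocols that achieve these results from every initial qubit state (End Matter).
\end{enumerate}

To state the theorems, write $\rho=\frac12(1+\rr\cdot\boldsymbol\sigma)$ and $R=(r_y^2+r_z^2)^{1/2}$. We first recall the Markovian answer, which is used only for comparison.

\begin{theorem}[see~\cite{ALP}]
Replace the bath in~\eqref{eq:H} by GKSL spontaneous emission at rate $0<\gamma<\omega$. The closure of the set reachable from the ground state is a solid of revolution about the $r_x$-axis. It contains the circle of pure states with $r_x=0$, and it ends in two conical points strictly inside the Bloch ball.
\end{theorem}

In the microscopic model the initial product state is a transient. We therefore let $\RR_c$ be the set of all limits of reduced states $\rho_{u_j}(T_j)$, with arbitrary controls $u_j$ and $T_j\to\infty$. This set is compact. To allow a random choice of protocol, we define the reachable set as its convex hull,
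\[
\RR=\operatorname{conv}\RR_c .
\]
It is determined by the optimal errors for pure targets,
\[
\varepsilon_g(\psi)=1-\max_{\rho\in\RR}\langle\psi|\rho|\psi\rangle .
\]
The maximum over $\RR_c$ is the same, so these errors require no randomization. All statements below hold for every $\rho_0$.

\textit{Reachable pure states}---Consider, more generally, a finite-level system coupled to the bath by $gS\Phi(t)$, where $S=S^\dagger$ and $\|S\|\le1$. A \emph{controller of speed $\omega$} consists of a finite-dimensional ancilla and a locally integrable system--ancilla Hamiltonian $H_S(t)$ with
\begin{equation}\label{eq:speed}
\|[H_S(t),S]\|\le\omega .
\end{equation}
The system and ancilla start in any state uncorrelated with the bath. This class contains~\eqref{eq:H}, all Hamiltonians of norm at most $\omega/2$, and arbitrarily strong couplings of $S$ to the ancilla.

\begin{theorem}\label{thm:pure}
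Assume (A) and let $g>0$.

(a) For every $\Delta>0$ there are $\varepsilon_0,T_0>0$, depending only on $J,g,\omega,\Delta$, with the following property. If the variance of $S$ in $\psi$ is at least $\Delta^2$, then
\[
\langle\psi|\rho(T)|\psi\rangle\le1-\varepsilon_0
\]
for every controller of speed $\omega$ and every $T\ge T_0$.

(b) For the qubit~\eqref{eq:H}, the pure states in $\RR$ are exactly $|+\rangle$ and $|-\rangle$.
\end{theorem}

Thus a forbidden region survives arbitrary driving. The circle $r_x=0$ and the two poles $r_x=\pm1$ exchange the roles they have in the GKSL model. Part (a) also proves that the reset error optimized in~\cite{OOE} cannot tend to zero with the duration of the protocol.

\textit{The boundary at weak coupling}---By a \emph{curve} we mean a map $n=(n_1,n_2,n_3)$ from $[0,\infty)$ to the unit sphere with Lipschitz constant at most $\omega$. Put $f=n_1+in_2$. The curve is \emph{finite} if $f(t)=0$ for all large $t$. Define
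\begin{gather}
I[f]=\int_\R J(\nu)\Big|\int_0^\infty f(t)e^{-i\nu t}dt\Big|^2d\nu,\label{eq:I}\\
\EE(x)=\inf\{I[f]:\ n\text{ finite},\ n_3(0)=x\}.\label{eq:E}
\end{gather}

\begin{theorem}\label{thm:weak}
Assume (A) and (B), and fix $J$ and $\omega$. As $g\to0$, uniformly in $\psi$,
\begin{equation}\label{eq:law}
\boxed{\varepsilon_g(\psi)=g^2\,\EE\big(\langle\psi|\sigma_x|\psi\rangle\big)+o(g^2).}
\end{equation}
The boundary of $\RR$ is a surface of revolution on which
\[
|\rr|=1-2g^2\EE(r_x)+o(g^2).
\]
The function $\EE$ is continuous and even. It vanishes exactly at $x=\pm1$, and $\EE(x)/(1-x^2)$ is nonincreasing in $|x|$.
\end{theorem}

In particular, the ground state of the free qubit is among the hardest targets. For a single protocol of fixed length, \eqref{eq:I} is the familiar filter-function expression~\cite{Kofman}, and the description of controls by curves is also known~\cite{Barnes}. The new assertion is that no protocol does better. This includes protocols that depend on $g$ and last much longer than the relaxation time, where second-order perturbation theory does not apply.

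\textit{The reachable set at arbitrary Ohmic coupling}---Now take zero temperature and
\begin{equation}\label{eq:ohmic}
g^2J(\nu)=\frac\alpha2\,\nu e^{-\nu/\Lambda},\qquad\nu>0 .
\end{equation}

\begin{theorem}\label{thm:ohmic}
For the bath~\eqref{eq:ohmic}, let $w=\max_\RR R$. Then
\[
\{R\le\tfrac w2(1-|r_x|)\}\subset\RR\subset\{R\le w\}.
\]
For fixed $\alpha>0$ and $\omega/\Lambda\to0$,
\begin{align*}
w&\asymp(\omega/\Lambda)^{\alpha/(1-\alpha)},&&\alpha<\tfrac12,\\
w&\sim2\,\frac\omega\Lambda\,\ln\frac\Lambda\omega,&&\alpha=\tfrac12,\\
w&\sim\frac{\sqrt\pi\,\Gamma(\alpha-\frac12)}{2\,\Gamma(\alpha)}\,\frac\omega\Lambda,&&\alpha>\tfrac12 .
\end{align*}
Here $\asymp$ denotes two-sided bounds with constants depending only on $\alpha$, and $\sim$ means that the ratio tends to one. The same formulas hold if all controllers of speed $\omega$ with $S=\sigma_x$ are allowed in the definition of $\RR$.
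\end{theorem}

The best fidelity with the free ground state is exactly $(1+w)/2$, and so it tends to $1/2$. The same exponents are known for the undriven equilibrium state from scaling and Bethe-ansatz arguments~\cite{Weiss,Kopp}. The suppression of coherence is also visible term by term in the real-time path expansion~\cite{Orth}. Theorem~\ref{thm:ohmic} proves that no strength or duration of driving improves these exponents, even with ancillas.

\textit{Approaching boundary states}---Fast modulation of $u$ simulates any Hamiltonian
\begin{equation}\label{eq:z}
\tfrac12\big(z(t)|+\rangle\langle-|+\bar z(t)|-\rangle\langle+|\big)+g\sigma_x\Phi(t)
\end{equation}
with $|z(t)|\le\omega$. The choice $z=0$, known as coherent destruction of tunneling~\cite{CDT}, freezes the pointer populations while emitted radiation leaves. We alternate such pauses with weak pulses to pump the qubit into a pointer state. A pulse of finite length then takes it toward the target.

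\textit{Conclusions}---A permanently coupled bath limits state preparation even under unbounded dipole driving, and the limit differs qualitatively from the GKSL prediction. We have found it to leading order at weak coupling under (B), and have found its scaling at every coupling for the bath~\eqref{eq:ohmic}. The proofs rest on estimates of the bath state that hold uniformly over the whole past of the protocol.

The theorems concern the reduced state of the bare qubit. They do not cover control of the coupling itself, which can undo the entanglement with the bath~\cite{OOE2}. We do not optimize the preparation time, and the leading constant of $w$ for $\alpha<1/2$ remains open.

\begin{thebibliography}{99}
\bibitem{Altafini} C. Altafini, J. Math. Phys. \textbf{44}, 2357 (2003).
\bibitem{Dirr} G. Dirr, U. Helmke, I. Kurniawan, and T. Schulte-Herbr\"uggen, Rep. Math. Phys. \textbf{64}, 93 (2009).
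\bibitem{Kobayashi} K. Kobayashi and N. Yamamoto, arXiv:1905.12250.
\bibitem{LP} L. Lokutsievskiy and A. Pechen, J. Phys. A \textbf{54}, 395304 (2021).
\bibitem{ALP} D. A. Abraamian, L. V. Lokutsievskiy, and A. N. Pechen, \textit{Fundamental limits on state preparation for an open qubit}, arXiv:2607.04320.
\bibitem{Addis} C. Addis, E.-M. Laine, C. Gneiting, and S. Maniscalco, arXiv:1604.07998.
\bibitem{ViolaLloyd} L. Viola and S. Lloyd, Phys. Rev. A \textbf{58}, 2733 (1998).
\bibitem{Koch} C. P. Koch, J. Phys.: Condens. Matter \textbf{28}, 213001 (2016).
\bibitem{Ticozzi} F. Ticozzi and L. Viola, arXiv:1403.8143.
\bibitem{Boscain} U. Boscain, P. Mason, G. Panati, and M. Sigalotti, J. Math. Phys. \textbf{56}, 092101 (2015).
\bibitem{KEV} K. Khodjasteh, T. Erd\'elyi, and L. Viola, arXiv:1009.1810.
\bibitem{Funo} K. Funo, N. Lambert, and F. Nori, arXiv:2104.02377.
\bibitem{Ansel} Q. Ansel, J. Fischer, D. Sugny, and B. Bellomo, arXiv:2203.15553.
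\bibitem{Tuorila} J. Tuorila, J. Stockburger, T. Ala-Nissila, J. Ankerhold, and M. M\"ott\"onen, arXiv:1901.06209.
\bibitem{OOE} C. Ortega-Taberner, E. O'Neill, and P. Eastham, \textit{Qubit reset beyond the Born--Markov approximation: optimal driving to overcome polaron formation}, arXiv:2603.09914.
\bibitem{Leggett} A. J. Leggett \textit{et al.}, Rev. Mod. Phys. \textbf{59}, 1 (1987).
\bibitem{Weiss} U. Weiss, \textit{Quantum Dissipative Systems}, 4th ed. (World Scientific, 2012).
\bibitem{Kofman} A. G. Kofman and G. Kurizki, Phys. Rev. Lett. \textbf{93}, 130406 (2004).
\bibitem{Barnes} E. Barnes \textit{et al.}, Quantum Sci. Technol. \textbf{7}, 023001 (2022).
\bibitem{Kopp} A. Kopp and K. Le Hur, Phys. Rev. Lett. \textbf{98}, 220401 (2007).
\bibitem{Orth} P. P. Orth, A. Imambekov, and K. Le Hur, arXiv:1211.1201.
\bibitem{CDT} F. Grossmann, T. Dittrich, P. Jung, and P. H\"anggi, Phys. Rev. Lett. \textbf{67}, 516 (1991).
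\bibitem{OOE2} C. Ortega-Taberner, E. O'Neill, and P. Eastham, arXiv:2603.09913.
\bibitem{AW} H. Araki and E. J. Woods, J. Math. Phys. \textbf{4}, 637 (1963).
\bibitem{FV} R. P. Feynman and F. L. Vernon, Ann. Phys. \textbf{24}, 118 (1963).
\bibitem{IN} G.-L. Ingold and Yu. V. Nazarov, in \textit{Single Charge Tunneling}, edited by H. Grabert and M. H. Devoret (Plenum, 1992).
\bibitem{Onsager} L. Onsager, J. Phys. Chem. \textbf{43}, 189 (1939).
\bibitem{GP} J. Gunson and L. S. Panta, Commun. Math. Phys. \textbf{52}, 295 (1977).
\end{thebibliography}

\section{End Matter: Derivation of the protocol for approaching the boundary}

The protocol has three stages. We describe them in terms of the control $z$ in~\eqref{eq:z}. Their accuracy is proved in the Supplementary material.

\emph{Pumping.} Alternate long pauses with a weak pulse whose spectrum is concentrated at a high frequency. With a suitable sign of this frequency, a flip into the chosen pointer state $|s\rangle$, $s=\pm1$, gives energy to the bath. The opposite flip must absorb that energy and is suppressed. The population of $|s\rangle$ can thus be brought arbitrarily close to one (Lemmas~\ref{lem:pulse} and~\ref{lem:reset}).

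\emph{Waiting.} Make one more long pause, and count time from its end. The bath then acts on the qubit as a fresh bath together with the known term $2sg^2b(t)\sigma_x$, where
\[
b(t)=\int_t^\infty\im C(y)\,dy
\]
(Lemma~\ref{lem:freeze}). Multiplying the later control by $\exp(-4isg^2\int_0^tb)$ cancels this term, up to a final rotation about the $r_x$-axis.

\emph{Steering.} At weak coupling, choose a finite curve that nearly attains $\EE(x)$, and suppose $f=0$ on $[\tau,\infty)$. Take $s=n_3(\tau)$. In the basis $(|s\rangle,|{-s}\rangle)$ put
\[
\Sigma(t)=\begin{pmatrix}n_3&\bar f\\ f&-n_3\end{pmatrix}(\tau-t).
\]
Then $\Sigma(0)=\sigma_x$ and $\Sigma^2=1$. Solve $\dot V=-\frac12V\dot\Sigma\Sigma$ with $V(0)=1$, and apply the qubit Hamiltonian
\begin{equation}\label{eq:steer}
H_S=i\dot VV^\dagger=-\tfrac i2V\dot\Sigma\Sigma V^\dagger .
\end{equation}
Since $\dot\Sigma$ anticommutes with $\Sigma$, the matrix $V$ is unitary and $V\Sigma V^\dagger$ is constant. Hence $V^\dagger\sigma_xV=\Sigma$. It follows that $H_S$ anticommutes with $\sigma_x$ and has norm at most $\omega/2$, so it has the form required in~\eqref{eq:z}. The state $V(\tau)|s\rangle$ has $r_x=x$. A final short pulse rotates it into any pure target with this value of $r_x$.

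For Theorem~\ref{thm:ohmic}, the steering stage instead uses $|z|=\omega$, with the phase chosen so that all single-flip contributions to the coherence add in phase.

\clearpage
\onecolumngrid

\begin{center}
\Large\bf Supplementary material
\end{center}

This material proves Theorems~\ref{thm:pure}--\ref{thm:ohmic}. We realize the bath on the bosonic Fock space over $L^2(\R)$, with vacuum $\Omega$ and
\[
\Phi(t)=a(v_t)+a^\dagger(v_t),\qquad v_t(\nu)=e^{i\nu t}\sqrt{J(\nu)},\qquad[a(h),a^\dagger(h')]=\langle h,h'\rangle .
\]
Inner products are antilinear in the first argument. At positive temperature this is the Araki--Woods representation~\cite{AW}. After adding a spectator to the ancilla, we may assume that the joint state is a unit vector $\Psi(t)$ with $\Psi(0)=\varphi\otimes\Omega$.

Let $\hat n$ be the number operator, and let $\mathcal D$ be the intersection of the domains of all $e^{c\hat n}$. The standard bounds on $a$ and $a^\dagger$ by $(\hat n+1)^{1/2}$ show that the Dyson series in $g$ converges on $\mathcal D$ for all times. It defines a unitary propagator $U(t,t')$ that preserves $\mathcal D$. Field operators and their exponentials also preserve $\mathcal D$. All commutator calculations below are made on this domain.

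\section{Reduction of the control system}

Put $\vartheta(t)=\int_0^tu$. The substitution $\Psi\mapsto e^{i\vartheta\sigma_x/2}\Psi$ turns~\eqref{eq:H} into~\eqref{eq:z} with $z=\omega e^{i\vartheta}$. Treating this angle as the control follows~\cite{LP}.

We use the usual expansion in spin flips~\cite{Leggett}. A path is a piecewise constant function $\sigma:[t_0,T]\to\{\pm1\}$. The Dyson series in $z$ reads
\[
U(T,t_0)=\sum_\sigma A[\sigma]\,|\sigma(T)\rangle\langle\sigma(t_0)|\otimes W[\sigma],
\]
where the sum includes integration over the flip times. The amplitude $A[\sigma]$ has a factor $-iz/2$ for each flip from $-$ to $+$, and a factor $-i\bar z/2$ for each opposite flip. The unitary $W[\sigma]$ is the time-ordered exponential of $-ig\Phi[\sigma]$, where $\Phi[\sigma]=\int\sigma(t)\Phi(t)\,dt$. Field commutators are scalars, so $W[\sigma]$ equals $e^{-ig\Phi[\sigma]}$ times a phase that is invariant under time translation. Therefore
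\begin{equation}\label{eq:paths}
\langle s|\rho(T)|s'\rangle=\sum_{\sigma(T)=s,\ \sigma'(T)=s'}\big\langle\Psi(t_0),\,B[\sigma,\sigma']\otimes e^{-ig\Phi[\xi]}\,\Psi(t_0)\big\rangle,\qquad\xi=\sigma-\sigma' .
\end{equation}
If the two paths have $n$ flips in total, then $B[\sigma,\sigma']$ is $|\sigma'(t_0)\rangle\langle\sigma(t_0)|$ times a scalar of modulus at most $(\omega/2)^n$. The series converges absolutely.

Formula~\eqref{eq:paths} also holds for every controller of speed $\omega$ with $S=\sigma_x$, with this scalar replaced by an ancilla operator obeying the same bound. Indeed, by~\eqref{eq:speed} the off-diagonal blocks of $H_S$ have norm at most $\omega/2$, and the diagonal blocks only insert ancilla unitaries between flips.

For the vacuum we have the Feynman--Vernon formula~\cite{FV}
\begin{equation}\label{eq:FV}
\langle W[\sigma']\Omega,W[\sigma]\Omega\rangle=\exp\Big(-g^2\iint_{t>t'}\xi(t)\big[C(t-t')\sigma(t')-\overline{C(t-t')}\,\sigma'(t')\big]dt\,dt'\Big).
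\end{equation}

\begin{lemma}\label{lem:relax}
The set $\RR_c$ is unchanged if we allow~\eqref{eq:z} with any measurable $z$ satisfying $|z|\le\omega$, followed by any rotation about the $r_x$-axis. In particular, $\RR$ is a solid of revolution.
\end{lemma}

\begin{proof}
Every point of a disk is the average of two points of its boundary. By rapid switching and smoothing, the functions $\omega e^{i\vartheta}$, with $\vartheta$ smooth and with prescribed $\vartheta(0)$ and $\vartheta(T)$, are weak-$*$ dense in the ball of radius $\omega$ in $L^\infty(0,T)$. Each term of~\eqref{eq:paths} integrates a fixed bounded kernel against a tensor product of copies of $z$ and $\bar z$. It is therefore continuous along bounded weak-$*$ convergent sequences. The series converges uniformly in $z$.
\end{proof}

The next estimates do not depend on the control. Identity~\eqref{eq:pull} is a time-dependent form of the standard pull-through formula.

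\begin{lemma}\label{lem:bath}
Consider any controller and any $T\ge0$. For $h,\ell\in L^2(\R)$ put
\[
M_h=g\int_0^T|\langle h,v_t\rangle|\,dt,\qquad X=a(\ell)+a^\dagger(\ell),\qquad\theta(t)=2g\im\langle\ell,v_t\rangle .
\]
Then
\begin{gather}
a(h)\Psi(T)=-ig\int_0^T\langle h,v_t\rangle\,U(T,t)S\Psi(t)\,dt,\label{eq:pull}\\
\|a(h)^p\Psi(T)\|\le M_h^p\qquad(p=1,2,\dots),\label{eq:moments}\\
\|e^{\pm X}\Psi(T)\|\le\exp\Big(\|\ell\|^2+\int_0^T|\theta(t)|\,dt\Big).\label{eq:exp}
\end{gather}
\end{lemma}

\begin{proof}
The vector $y_p=a(h)^p\Psi$ satisfies $\dot y_p=-iHy_p-igp\langle h,v_t\rangle Sy_{p-1}$ and $y_p(0)=0$ for $p\ge1$. Duhamel's formula gives~\eqref{eq:pull}, and induction on $p$ gives~\eqref{eq:moments}.

Since $g[X,\Phi(t)]=i\theta(t)$, the vector $y=e^{\pm X}\Psi$ satisfies $\dot y=-iHy\pm\theta Sy$. Its norm grows at a relative rate at most $|\theta|$, starting from $\|e^{\pm X}\Omega\|=e^{\|\ell\|^2}$.
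\end{proof}

\section{Set of reachable pure states}

We first show that the pointer states can be approached. Throughout the next three lemmas we use the control $z$.

\begin{lemma}\label{lem:freeze}
Suppose that at some time the joint state is a unit vector $|s\rangle\otimes\chi$. Set $z=0$ for a time $L$, and then apply a fixed pulse $z(t)$, $0\le t\le\tau$. As $L\to\infty$, the final qubit state tends to the state produced by the same pulse from $|s\rangle\otimes\Omega$, with $2sg^2b(t)\sigma_x$ added to the Hamiltonian.
\end{lemma}

\begin{proof}
Up to a phase, the pause acts on $\chi$ by $\exp(-igs\int\Phi)$, with the integral taken over the pause. Conjugation by this unitary shifts the field at time $t$ after the pause by the scalar
\[
2gs\int_t^{t+L}\im C(y)\,dy\longrightarrow2gs\,b(t).
\]
After this shift, each term of~\eqref{eq:paths} for the pulse contains the expectation in $\chi$ of $\exp(-i[a(h_L)+a^\dagger(h_L)])$. Here $h_L=e^{i\nu L}h$, with $h$ independent of $L$. By the Riemann--Lebesgue lemma, $h_L\to0$ weakly. These unitaries therefore converge weakly to their vacuum expectation $e^{-\|h\|^2/2}$, as one checks on coherent vectors. Dominated convergence in~\eqref{eq:paths} finishes the proof.
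\end{proof}

For a given pulse, let $p_+$ and $p_-$ be the limiting probabilities, in the sense of Lemma~\ref{lem:freeze}, of the transitions $-\to+$ and $+\to-$. We compute them using the $P(E)$ representation of weak tunneling~\cite{IN}.

\begin{lemma}\label{lem:pulse}
For every $\eta>0$ there is a pulse of finite length with $|z|\le\omega$ such that $p_+>0$, $p_-\le\eta p_+$ and $p_++p_-\le1$.
\end{lemma}

\begin{proof}
Let both paths start at $s$. Let $\sigma$ flip once at $t_1$, and let $\sigma'$ flip once at $t_1+r$, with $r\ge0$. Multiplying~\eqref{eq:FV} by the phase from the additional field gives a factor $G(r)$ with
\[
\ln G(r)=4g^2\int_0^r\Big[ib(y)-\int_0^y\re C\Big]dy=4g^2\Big[irb(0)-\int_0^r(r-y)C(y)\,dy\Big].
\]
This does not depend on $s$ or $t_1$. Exchanging the paths gives $G(-r)=\overline{G(r)}$. Abel summation and monotone convergence show that $b(0)=-\int_0^\infty[J(\nu)-J(-\nu)]\,d\nu/\nu$. Hence
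\[
G(r)=\lim_{\delta\to0}\exp\Big(4g^2\int_{|\nu|>\delta}\frac{J(\nu)}{\nu^2}(e^{-i\nu r}-1)\,d\nu\Big).
\]
By L\'evy's continuity theorem, $G(r)=\int e^{-iEr}P(dE)$, where the probability measure $P$ is a weak limit of compound Poisson laws.

For $\beta<\infty$, the jump measures become even after multiplication by $e^{-\beta\nu/2}$. This property is preserved by convolutions and weak limits. Thus $P(-dE)=e^{-\beta E}P(dE)$ for $E>0$. For $\beta=\infty$ the same statement holds, because $P$ is carried by $[0,\infty)$. The support of $P$ is unbounded above, since $P$ has a nontrivial compound Poisson convolution factor with positive jumps.

Write $\check z(E)=\int z(t)e^{iEt}dt$. For the pulse $\lambda z$, with $\lambda\to0$, formula~\eqref{eq:paths} gives
\[
p_\pm=\lambda^2a_\pm+O(\lambda^4),\qquad a_\pm=\frac14\int|\check z(\pm E)|^2P(dE).
\]
Choose $E_0>0$ with $e^{-\beta E_0}<\eta$, and choose $\check z\in C_c^\infty(E_0,\infty)$ with $a_+>0$. Then $a_-<\eta a_+$. The function $z$ is a Schwartz function, so truncating it to a long interval changes $\check z$ by a uniformly small amount and preserves both strict inequalities. Translate the interval to start at zero, and take $\lambda$ small.
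\end{proof}

\begin{lemma}\label{lem:reset}
For every $\rho_0$, the set $\RR_c$ contains every qubit state obtainable by~\eqref{eq:z} from $|+\rangle\otimes\Omega$ or $|-\rangle\otimes\Omega$ in any finite time $\tau\ge0$.
\end{lemma}

\begin{proof}
One round consists of a pause followed by $z$ or $-z$, with $z$ from Lemma~\ref{lem:pulse}. Before a round, write the state as $|+\rangle\otimes\chi_++|-\rangle\otimes\chi_-$ and put $\pi_k=\|\chi_+\|^2$. Changing the sign of $z$ conjugates the propagator by $\sigma_x$. Averaging the final population over the two signs therefore removes the cross term between $\chi_+$ and $\chi_-$. By Lemma~\ref{lem:freeze}, a long enough pause and one of the two signs give
\[
\pi_{k+1}\ge(1-p_-)\pi_k+p_+(1-\pi_k)-2^{-k}.
\]
These choices can be made in advance and involve no measurement. It follows that $\liminf\pi_k\ge p_+/(p_++p_-)\ge1/(1+\eta)$. Replacing $z$ by $\bar z$ pumps into $|-\rangle$ instead.

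We can thus bring the joint vector arbitrarily close to some $|s\rangle\otimes\chi$. By unitarity, the error does not grow afterwards. Apply Lemma~\ref{lem:freeze} once more with the desired pulse, and cancel the additional field as in the End Matter. The total duration can be made arbitrarily large, so Lemma~\ref{lem:relax} gives the claim.
\end{proof}

To exclude the other pure states, we select a bath mode that records the value of $S$ just before the final time. Let $O=\{\nu:J(\nu)>0\}$. For $\phi\in C_c^\infty(O)$ put
\[
k_\phi(t)=\int\phi(\nu)e^{-i\nu t}d\nu,\qquad h=e^{i\nu T}\bar\phi/\sqrt J .
\]
Then $\langle h,v_{T-t}\rangle=k_\phi(t)$ and $\|h\|^2=\int|\phi|^2/J$. With $\Psi=\Psi(T)$, identity~\eqref{eq:pull} becomes
\begin{equation}\label{eq:record}
a(h)\Psi=-ig\int_0^Tk_\phi(t)\,S_t\Psi\,dt,\qquad S_t=U(T,T-t)\,S\,U(T,T-t)^\dagger .
\end{equation}
The operator $S$ commutes with the bath coupling, so~\eqref{eq:speed} gives $\|S_t-S\|\le\omega t$.

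\begin{lemma}\label{lem:test}
For every $\Delta>0$ there is $\phi\in C_c^\infty(O)$ such that
\[
\Big|\int_0^\infty k_\phi\,dt\Big|>\frac9{10},\qquad\omega\int_0^\infty t|k_\phi|\,dt<\frac\Delta4 .
\]
\end{lemma}

\begin{proof}
Both inequalities hold for a normalized indicator of a short interval $[0,\delta]$. It suffices to show that the functions $k_\phi$ are dense in $L^1((0,\infty),(1+t)dt)$.

Suppose that a function $F$, with $F/(1+t)$ bounded, annihilates all of them. Fix $\phi\ne0$. Small translations of $\phi$ show that $\int_0^\infty Fk_\phi e^{-i\lambda t}dt=0$ for small real $\lambda$. This integral is holomorphic for $\im\lambda<0$ and continuous up to the real axis. By Schwarz reflection it vanishes identically, so $Fk_\phi=0$. Since $k_\phi$ is a nonzero entire function, $F=0$ almost everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
We may assume $\Delta\le1$. Take $\phi$ from Lemma~\ref{lem:test}, and choose $T_0$ so that $|\int_0^Tk_\phi|\ge9/10$ for $T\ge T_0$. Put $Q=1-|\psi\rangle\langle\psi|$ and $\varepsilon=\|Q\Psi\|^2=1-\langle\psi|\rho(T)|\psi\rangle$. The variance assumption gives
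\[
\|QS\Psi\|\ge\Delta\sqrt{1-\varepsilon}-\sqrt\varepsilon .
\]
Suppose $\varepsilon\le\Delta^2/64$. Since $Q$ commutes with $a(h)$, formula~\eqref{eq:record} yields
\[
\|a(h)Q\Psi\|\ge g\Big(\frac9{10}\|QS\Psi\|-\frac\Delta4\Big)\ge\frac{g\Delta}2 .
\]
On the other hand, put $M=g\int_0^\infty|k_\phi|$. By~\eqref{eq:moments},
\[
\|a(h)Q\Psi\|^2=\langle Q\Psi,a^\dagger(h)a(h)\Psi\rangle\le\sqrt\varepsilon\,\big(\|a(h)^2\Psi\|^2+\|h\|^2\|a(h)\Psi\|^2\big)^{1/2}\le\sqrt\varepsilon\,M\big(M^2+\|h\|^2\big)^{1/2}.
\]
This proves (a) with
\[
\varepsilon_0=\min\Big\{\frac{\Delta^2}{64},\ \frac{g^4\Delta^4}{16M^2(M^2+\|h\|^2)}\Big\},
\]
which is independent of $T$ and of the controller. For the qubit, (a) excludes every pure state except $|\pm\rangle$. Lemma~\ref{lem:reset} with $\tau=0$ shows that both belong to $\RR$.
\end{proof}

\section{Shape of the boundary at weak coupling}

We need one way of deforming curves. Let $0<\lambda<1$, and let $\zeta$ be a complex Lipschitz function with
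\begin{equation}\label{eq:zeta}
|\zeta|\le\lambda,\qquad|\dot\zeta|\le\omega(1-\lambda)\sqrt{1-\lambda^2}.
\end{equation}
If $(f,n_3)$ is a curve, then so is $(\zeta f,\sqrt{1-|\zeta f|^2})$. To see this, split its velocity into the parts coming from $\dot f$ and $\dot\zeta$. The first part is
\[
\Big(\zeta\dot f,\ \frac{|\zeta|^2n_3\dot n_3}{\sqrt{1-|\zeta f|^2}}\Big).
\]
It has length at most $\lambda\omega$, because $1-|\zeta f|^2\ge n_3^2$. The second part has length at most $|\dot\zeta|/\sqrt{1-\lambda^2}\le(1-\lambda)\omega$.

\begin{lemma}\label{lem:E}
The function $\EE$ has the properties stated in Theorem~\ref{thm:weak}.
\end{lemma}

\begin{proof}
The reflection $n_3\mapsto-n_3$ shows that $\EE$ is even. Constant curves give $\EE(\pm1)=0$.

Attach a meridian arc at the beginning of a finite curve to change its initial polar angle from $\varphi$ to $\varphi'$. This translates $f$ in time, which preserves $I[f]$, and adds a function of $L^1$ norm at most $|\varphi-\varphi'|/\omega$. Since $\sqrt I$ is a seminorm and $I[f]\le C(0)\|f\|_1^2$,
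\begin{equation}\label{eq:arc}
\big|\sqrt{\EE(\cos\varphi)}-\sqrt{\EE(\cos\varphi')}\big|\le\sqrt{C(0)}\,|\varphi-\varphi'|/\omega .
\end{equation}
This proves continuity. The constant multiplier $\zeta=\lambda$ scales both $I[f]$ and $|f(0)|^2=1-x^2$ by $\lambda^2$, which proves the monotonicity.

Finally, let $\Delta=\sqrt{1-x^2}>0$ and take $\phi$ from Lemma~\ref{lem:test}. Every finite curve with $n_3(0)=x$ satisfies $\Delta/2\le|\int_0^\infty k_\phi f|\le\|h\|\sqrt{I[f]}$. Hence $\EE(x)>0$.
\end{proof}

Limits of long protocols give curves that need not be finite. For an arbitrary curve define
\[
I_*[f]=\sup\Big\{\Big|\int_0^\infty k_\phi f\,dt\Big|^2:\ \phi\in C_c^\infty(O),\ \int|\phi|^2/J=1\Big\}.
\]
The next lemma shows that such curves give no advantage. It is the only place where (B) is used.

\begin{lemma}\label{lem:gap}
Every curve satisfies $I_*[f]\ge\EE(n_3(0))$.
\end{lemma}

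\begin{proof}
Assume $I_*[f]<\infty$. By the Riesz representation theorem there is a function $F$ on $O$ with
\[
\int_0^\infty k_\phi f\,dt=\int_O\phi F\,d\nu,\qquad\int_OJ|F|^2d\nu=I_*[f].
\]
Fix $0<\lambda<1$ and a smooth probability density $p$ supported in $[1,2]$. Put $\zeta(t)=\lambda\int p(y)e^{-i\delta yt}dy$. This is a Schwartz function with $\zeta(0)=\lambda$, $|\zeta|\le\lambda$ and $|\dot\zeta|\le2\delta$.

By (B), the set $O$ is preserved by positive translations. For $\nu\in O$, the function $\zeta(t)e^{-i\nu t}$ is therefore one of the $k_\phi$, and
\[
\int_0^\infty\zeta f e^{-i\nu t}dt=\lambda\int p(y)F(\nu+\delta y)\,dy .
\]
Jensen's inequality and the bound $J(\nu)\le e^{2\delta/\Lambda}J(\nu+\delta y)$ give $I[\zeta f]\le\lambda^2e^{2\delta/\Lambda}I_*[f]$.

Now put $\zeta_L(t)=\zeta(t)\max(0,1-t/L)$. For small $\delta$ and large $L$ it satisfies~\eqref{eq:zeta}, so $\zeta_Lf$ defines a finite curve. As $L\to\infty$, we have $\zeta_Lf\to\zeta f$ in $L^1$, and the costs converge. Letting $\delta\to0$ next gives
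\[
\EE\Big(\sqrt{1-\lambda^2|f(0)|^2}\Big)\le\lambda^2I_*[f].
\]
Let $\lambda\to1$ and use Lemma~\ref{lem:E}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
\emph{Upper bound on the error.} Apply the control~\eqref{eq:steer} to $|s\rangle\otimes\Omega$. In the interaction picture defined by $V$, the Hamiltonian is $g\Sigma(t)\Phi(t)$. The final component along $|{-s}\rangle$ is
\[
-ig\int_0^\tau f(\tau-t)\,a^\dagger(v_t)\Omega\,dt+O(g^2).
\]
Its squared norm is $g^2I[f]+O(g^3)$, with a remainder that is uniform for bounded $\tau$. By Lemmas~\ref{lem:relax} and~\ref{lem:reset}, this bounds $\varepsilon_g(\psi)$ for every target with $\langle\psi|\sigma_x|\psi\rangle=n_3(0)$.

Given $\eta>0$, choose nearly optimal finite curves for a fine finite set of initial polar angles, and attach short arcs as in~\eqref{eq:arc}. This gives curves of uniformly bounded duration with cost at most $\EE(x)+\eta$ for every $x$. The upper bound in~\eqref{eq:law} follows, uniformly in $\psi$.

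\emph{Lower bound on the error.} Take any control, final time $T$ and target $\psi$, and define $Q$ and $\varepsilon$ as in the previous section. Let $U_0$ be the qubit propagator at $g=0$, and put $s_t=U_0(T,T-t)\sigma_xU_0(T,T-t)^\dagger$. Then
\[
f(t)=\langle\psi^\perp|s_t|\psi\rangle,\qquad n_3(t)=\langle\psi|s_t|\psi\rangle
\]
define a curve, which we continue as a constant for $t>T$.

We compare $S_t$ with $s_t$. By~\eqref{eq:moments}, at every time $r$,
\[
\|\Phi(r)\Psi(r)\|\le\sqrt{C(0)}+2\|a(v_r)\Psi(r)\|\le\sqrt{C(0)}+2g\|C\|_1=:c_g .
\]
For $T-t\le r\le T$ let $D(r)=U_0(r,T-t)\sigma_xU_0(r,T-t)^\dagger$. The vector $U(T,r)D(r)\Psi(r)$ equals $S_t\Psi$ at $r=T-t$ and $s_t\Psi$ at $r=T$. Its derivative is $ig\,U(T,r)[\sigma_x,D(r)]\Phi(r)\Psi(r)$. Hence
\[
\|(S_t-s_t)\Psi\|\le2gc_gt .
\]
This bound involves only the time $t$ before the end of the protocol, not its total length. Insert it in~\eqref{eq:record} and apply $Q$. For fixed $\phi$ with $\|h\|=1$ we obtain
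\[
g^{-1}\|a(h)Q\Psi\|=\sqrt{1-\varepsilon}\,\Big|\int_0^Tk_\phi f\,dt\Big|+O(g+\sqrt\varepsilon),
\]
uniformly in the control, $T$, $\psi$ and $\rho_0$. The operator $a^\dagger(h)a(h)$ has nonnegative integer spectrum, and $m\le1+m(m-1)$ for all such integers $m$. Together with~\eqref{eq:moments} this gives
\[
\|a(h)Q\Psi\|^2\le\|Q\Psi\|^2+\|a(h)^2\Psi\|^2\le\varepsilon+O(g^4).
\]

Suppose the uniform lower bound in~\eqref{eq:law} fails. Then there are $\eta>0$, couplings $g_j\to0$, targets with $\sigma_x$-expectations $x_j\to x$, and protocols with $T_j\to\infty$ such that $\varepsilon_j\le g_j^2(\EE(x_j)-\eta)$. By the Arzel\`a--Ascoli theorem, a subsequence of their curves converges locally uniformly to a curve with $n_3(0)=x$. Since $k_\phi$ is integrable, the last two estimates imply $|\int_0^\infty k_\phi f|^2\le\EE(x)-\eta$ for every normalized $\phi$. This contradicts Lemma~\ref{lem:gap}.

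\emph{The boundary.} By~\eqref{eq:law}, the support function of $\RR$ on the unit sphere is $\mathsf h(\mathbf e)=1-2g^2\EE(e_x)+o(g^2)$. A boundary point $\rr$ has a supporting direction $\mathbf e$ with $\mathbf e\cdot\rr=\mathsf h(\mathbf e)$. Since $|\rr|\le1$, we have $|\rr-\mathbf e|=O(g)$. The inequalities $\mathsf h(\mathbf e)\le|\rr|\le\mathsf h(\rr/|\rr|)$ and the uniform continuity of $\EE$ give the stated formula.
\end{proof}

\section{Width of the reachable set for an Ohmic bath}

In this section the bath is~\eqref{eq:ohmic}, and we use units with $\Lambda=1$. We allow any controller of speed $\omega$ with $S=\sigma_x$. Recall that $R=2|\langle+|\rho|-\rangle|$.

Fix a window length $\tau\le T$ and apply~\eqref{eq:paths} with $t_0=T-\tau$, $s=+$ and $s'=-$. The evolution before $t_0$ is not expanded. Let the two paths have flips at $t_1<\dots<t_n$, and put $t_{n+1}=T$. Extend $\xi$ by zero outside the window. Then $\xi$ has a jump $2e_j$, with $e_j=\pm1$, at each of $t_1,\dots,t_{n+1}$. Define
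\[
\delta_j=t_j-t_{j-1},\qquad d_j=\min(\delta_j,\delta_{j+1})\ \ (j\le n),\qquad d_{n+1}=\delta_{n+1},\qquad q(d)=(1+d)^{-\alpha}.
\]
The following lemma is modeled on nearest-neighbor electrostatic inequalities for Coulomb gases~\cite{Onsager,GP}. It holds in the correlated state left by an arbitrary earlier protocol.

\begin{lemma}\label{lem:coulomb}
With $K=e^{10\alpha}$, every qubit--ancilla operator $B$ satisfies
\[
\big|\big\langle\Psi(t_0),B\otimes e^{-ig\Phi[\xi]}\,\Psi(t_0)\big\rangle\big|\le\|B\|\,K^{n+1}\prod_{j=1}^{n+1}q(d_j).
\]
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{lem:bath}, $e^Xe^{-ig\Phi[\xi]}e^{-X}=e^{\int\xi\theta}e^{-ig\Phi[\xi]}$. By the Cauchy--Schwarz inequality and~\eqref{eq:exp}, the left side is at most
\begin{equation}\label{eq:shift}
\|B\|\exp\Big(\int\xi\theta\,dt+2\|\ell\|^2+2\int_{-\infty}^{t_0}|\theta|\,dt\Big)
\end{equation}
for every $\ell\in L^2(\R)$. Choose
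\[
\ell=\sum_{j=1}^{n+1}e_j\ell_j,\qquad\ell_j(\nu)=-g\sqrt{J(\nu)}\;e^{i\nu t_j}\,\frac{1-e^{-d_j\nu}}\nu .
\]
Put $D_j=1+d_j$. Direct integration gives $\theta=\sum_je_j\theta_j$, where
\[
\theta_j(t_j+y)=-\alpha\Big(\frac y{1+y^2}-\frac y{D_j^2+y^2}\Big).
\]
This function of $y$ is odd and integrable, and
\begin{equation}\label{eq:tails}
\int\sgn(y)\,\theta_j(t_j+y)\,dy=-2\alpha\ln D_j,\qquad
\int_{d_j}^\infty|\theta_j(t_j+y)|\,dy=\frac\alpha2\ln\frac{D_j^2+d_j^2}{1+d_j^2}\le\frac\alpha2\ln3 .
\end{equation}

For $|y|<d_j$, the function $\xi(t_j+y)$ equals a constant plus $e_j\sgn y$. Elsewhere it differs from this step function by at most $4$. Also $t_j-t_0\ge d_j$. Hence~\eqref{eq:tails} gives
\[
\int\xi\theta\,dt+2\int_{-\infty}^{t_0}|\theta|\,dt\le-2\alpha\sum_j\ln D_j+5\alpha(n+1)\ln3 .
\]

It remains to estimate $\|\ell\|$. We have
\[
\langle\ell_j,\ell_k\rangle=\frac\alpha2\int_0^{d_j}\!\!\int_0^{d_k}\frac{dy\,dy'}{\big(1+y+y'-i(t_k-t_j)\big)^2}.
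\]
Thus $\|\ell_j\|^2=\frac\alpha2\ln[D_j^2/(1+2d_j)]\le\frac\alpha2\ln D_j$, and $|\langle\ell_j,\ell_k\rangle|\le\frac\alpha2d_jd_k/(t_k-t_j)^2$ for $j\ne k$. Since $d_k\le t_k-t_{k-1}$, for $j\le n$ we have
\[
\sum_{k>j}\frac{d_k}{(t_k-t_j)^2}\le\frac1{\delta_{j+1}}+\int_{\delta_{j+1}}^\infty\frac{dy}{y^2}\le\frac2{d_j}.
\]
Therefore $2\|\ell\|^2\le\alpha\sum_j\ln D_j+4\alpha n$. Substitute both estimates in~\eqref{eq:shift} and use $5\ln3+4<10$.
\end{proof}

Write $2\langle+|\rho(T)|-\rangle=\sum_{n\ge0}c_n$, where $c_n$ collects the pairs of paths with $n$ flips in the window. Put
\[
Y=\int_0^\tau\frac{dr}{(1+r)^{2\alpha}},\qquad N=\int_0^\tau\frac{dr}{(1+r^2)^\alpha}\ge Y,\qquad\mu=\omega\sqrt{\tau Y}.
\]

\begin{lemma}\label{lem:sum}
There is $K_1\ge1$, depending only on $\alpha$, such that $|c_n|\le K_1^{n+1}\mu^{n-1}\omega Y$ for all $n\ge0$.
\end{lemma}

\begin{proof}
There are $2^n$ ways to assign the flips to the two paths, whose final values are fixed. Lemma~\ref{lem:coulomb} gives
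\begin{equation}\label{eq:cn}
|c_n|\le2\omega^nK^{n+1}\int_{t_0<t_1<\dots<t_n<T}\ \prod_{j=1}^{n+1}q(d_j)\,dt_1\cdots dt_n .
\end{equation}
Use $q(d_j)\le q(\delta_j)+q(\delta_{j+1})$ for $j\le n$. The integrand is then bounded by a sum of $2^n$ products $\prod_jq(\delta_j)^{m_j}$, with $m_j\in\{0,1,2\}$ and $\sum_jm_j=n+1$.

Let $\bar q=\sqrt{Y/\tau}$. Then $q(\tau)\le\bar q$, and $\int_0^\tau q^m\le\tau\bar q^{\,m}$ for $m=0,1,2$. Split the integration region according to which of the $n+1$ gaps is largest. That gap has length at least $\tau/(n+1)$, so on it $q\le(n+1)^\alpha\bar q$. Integrate each of the other $n$ gaps over $[0,\tau]$. The integral in~\eqref{eq:cn} is at most
\[
2^n(n+1)^{1+2\alpha}\tau^n\bar q^{\,n+1}.
\]
The lemma follows because $\omega\tau\bar q=\mu$ and $\bar q=\omega Y/\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ohmic}]
The convex set $\RR$ contains the two points $r_x=\pm1$ and a circle of radius $w$ about the $r_x$-axis. Mixing this circle with the farther of the two points gives a circle at $r_x=0$ of radius at least $w/2$. This proves the inclusions.

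If $\mu\le1/(2K_1)$, Lemma~\ref{lem:sum} gives
\begin{equation}\label{eq:rest}
\sum_{n\ge2}|c_n|\le2K_1^3\mu\,\omega Y .
\end{equation}

\emph{Attainable coherence.} Start from $|+\rangle\otimes\Omega$ and take $T=\tau$. Then $c_0=0$. In $c_1$ the path $\sigma$ is constant and $\sigma'$ flips at a time $T-r$. The corresponding bath operator is
\[
e^{-i[a(h_r)+a^\dagger(h_r)]},\qquad h_r=2g\int_{T-r}^Tv_t\,dt,
\]
with vacuum expectation $e^{-\|h_r\|^2/2}=(1+r^2)^{-\alpha}$. Choose $|z|=\omega$, with the phase that makes the integrand of $c_1$ positive. Then $c_1=\omega N$. By Lemma~\ref{lem:reset} and~\eqref{eq:rest},
\begin{equation}\label{eq:wlower}
w\ge\omega N\,(1-2K_1^3\mu).
\end{equation}
This protocol uses no ancilla.

\emph{The case $\alpha<1/2$.} Choose $\tau$ so that $\mu=1/(4K_1^3)$. Lemma~\ref{lem:sum} bounds $R$ by a constant times $\omega Y$, for every controller and every $T\ge\tau$. With~\eqref{eq:wlower}, this gives $w\asymp\omega Y$. As $\omega\to0$ we have $\tau\to\infty$ and $Y\asymp\tau^{1-2\alpha}$. The choice of $\mu$ then gives $\tau\asymp\omega^{-1/(1-\alpha)}$, and hence $w\asymp\omega^{\alpha/(1-\alpha)}$.

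\emph{The case $\alpha\ge1/2$.} For $\alpha>1/2$, take $\tau=\omega^{-\kappa}$ with $1/\alpha<\kappa<2$. For $\alpha=1/2$, take $\tau=\omega^{-2}(\ln\frac1\omega)^{-3/2}$. In both cases
\[
\mu\to0,\qquad\tau^{-\alpha}=o(\omega N),\qquad\tau^{1/2-\alpha}\sqrt Y=o(N).
\]
By~\eqref{eq:wlower}, $w\ge(1-o(1))\,\omega N$.

For the upper bound, take any controller and any $T\ge\tau$. By~\eqref{eq:cn} and~\eqref{eq:rest}, all terms except $c_1$ sum to $o(\omega N)$. Fix $0<\eta<1$, and let $T-r$ be the flip time in $c_1$. By Lemma~\ref{lem:coulomb}, the range $r>\eta\tau$ contributes at most
\[
4\omega K^2q(\eta\tau)\int_0^\tau q\le4\omega K^2\eta^{-\alpha}\tau^{1/2-\alpha}\sqrt Y=o(\omega N).
\]

Now let $r\le\eta\tau$. Since $g^2|C(t)|\le\alpha/(2t^2)$,
\[
g\int_0^{t_0}|\langle h_r,v_t\rangle|\,dt\le\alpha\ln\frac\tau{\tau-r}\le-\alpha\ln(1-\eta).
\]
Summing~\eqref{eq:moments} gives $\|e^{\pm ia(h_r)}\Psi(t_0)\|\le(1-\eta)^{-\alpha}$. There are two pairs of paths with one flip at $T-r$. In one pair both paths start at $+$, and in the other both start at $-$. They have the same $\xi$, so their coefficients in~\eqref{eq:paths} add to a block-diagonal operator of norm at most $\omega/2$. Normal ordering gives
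\[
e^{-i[a(h_r)+a^\dagger(h_r)]}=(1+r^2)^{-\alpha}\,e^{-ia^\dagger(h_r)}e^{-ia(h_r)}.
\]
Hence this range contributes at most $(1-\eta)^{-2\alpha}\omega N$ to $|c_1|$.

All these estimates are uniform in the controller and in $T\ge\tau$. Letting $\omega\to0$ and then $\eta\to0$ proves $w\sim\omega N$, with or without ancillas. For $\alpha=1/2$ we have $N=\operatorname{arsinh}\tau\sim2\ln(1/\omega)$. For $\alpha>1/2$,
\[
N\longrightarrow\int_0^\infty\frac{dr}{(1+r^2)^\alpha}=\frac{\sqrt\pi\,\Gamma(\alpha-\frac12)}{2\,\Gamma(\alpha)} .
\]
Restoring $\Lambda$ completes the proof.
\end{proof}

\end{document}
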